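# Optimistic Initial Values Make Independent Learners Act as One Optimal Player

Claude

*Autonomous unpublished manuscript*

## Abstract

We study teams in which every agent starts with optimistic estimates and learns as if it were alone. Independent learners are known to settle on poor equilibria. We prove that slowly decaying initial optimism prevents this. In repeated team games with independent Bernoulli payoffs, the unmodified Laplace method converges to optimal joint play with high probability. In every cooperative Markov game, ordinary independent Q-learning with optimistic initial values is probably approximately team-optimal. This holds for every discount factor, with private reward noise, against an arbitrary outside player, and with no assumption that states recur. Two small variations make the learning time polynomial in the size of the game.

## 1. Statement of Problem and Background

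A team has $N$ agents, each with $k\ge2$ arms, and moves among $S$ states. At step $t=0,1,\dots$ every agent $i$ sees the state $s_t$ and pulls an arm $a^i_t$. An *outsider*, who knows the history and the joint action $\mathbf a_t$, then picks $o_t$ from a finite set. Rewards $r_t^1,\dots,r_t^N\in[0,1]$ and the next state are drawn from a distribution that depends only on $(s_t,\mathbf a_t,o_t)$.

The rewards share the mean $\mu(s_t,\mathbf a_t,o_t)$, but they need not be equal. An agent sees only the states, its own arms and its own rewards.

For a discount factor $\gamma\in[0,1)$, the value of the team is the unique solution $V^*$ of
$$V^*(s)=\max_{\mathbf a}\min_{o}\Big\{(1-\gamma)\mu(s,\mathbf a,o)+\gamma\,E[V^*(s')\mid s,\mathbf a,o]\Big\}.\tag{1}$$
It lies in $[0,1]$. With no outsider, it is the optimal value for a central controller that knows the game. If the team and the outsider move in turns, it is the minimax value.

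We ask whether a team can attain $V^*$ when each member runs a plain single-agent method over its own $k$ arms. The difficulty is that an arm belonging to the best joint action may pay very badly while the other agents are trying different arms.

### 1.1. Known Work and Results

Strehl (n.d.) introduced the Laplace method for the $k$-armed bandit. It credits each arm with $z$ fictitious rewards of one and then plays greedily. He proved a probably approximately optimal (PAO) bound, found that the method compares well with interval estimation in experiments, and left a deeper analysis open. He also observed that for large $z$ the method samples the arms in rotation, yet stays with an arm that keeps paying. That observation is our starting point.

The version with a constant step size is the "optimistic initial values" heuristic of Sutton and Barto (1998). Even-Dar and Mansour (2001) analyzed optimistically initialized Q-learning for one agent.

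Independent Q-learning goes back to Tan (1993). Claus and Boutilier (1998) gave small games in which it reaches suboptimal equilibria, and many heuristics address this failure (see Wei & Luke, 2016). The guarantees of team optimality that we know of all concern specially designed methods:

- Lauer and Riedmiller (2000) ignore bad outcomes, which requires a deterministic game.
- Wang and Sandholm (2002) let agents observe joint actions.
- Brafman and Tennenholtz (2003) and Xu, Bi and Chang (2026) have each agent learn over joint actions under an agreed protocol.
- Jiang and Lu (2023) change the Bellman operator and the collection of data.
- Yongacoglu, Arslan and Yüksel (2019), whose result is the closest to ours, obtain asymptotic optimality by a search over policies in synchronized phases.

The idea that high aspirations select efficient outcomes is also old. Pazgal (1997) proved such a result for satisficing players in deterministic repeated games. See also Chasparis, Arapostathis and Shamma (2013).

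We show that no special design is needed. Theorem 2 treats the Laplace method itself. Theorem 7, our main result, treats independent Q-learning in the full model above. Theorem 9 gives a much smaller bound when the rewards are shared.

We often use the following consequence of Hoeffding's lemma and Ville's inequality. If $\xi_1,\xi_2,\dots$ are martingale differences, each confined to a predictable interval of length one, then for $c,x>0$,
$$\Pr\big(\xi_1+\dots+\xi_n\le -x-cn\text{ for some }n\big)\le e^{-8cx}.\tag{2}$$

## 2. The Laplace Method in a Team

In this section there is one state and no outsider. Given $\mathbf a_t$, the rewards are independent Bernoulli variables with mean $\mu(\mathbf a_t)\in[\kappa,1-\kappa]$, where $\kappa>0$. Let $\mu^*$ be the largest mean and $\mu^*-g$ the next largest distinct mean. There may be several optimal joint actions.

Let $D_t^i(a)$ be $z$ plus the number of times agent $i$ has pulled $a$ before step $t$. Let $est_t^i(a)$ be $z$ plus the reward from those pulls, all divided by $D^i_t(a)$. Each agent always pulls an arm of largest estimate, with ties broken arbitrarily. For any constant $\lambda$,
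$$\text{a pull of $a$ with reward $r$ changes }D(a)\,(est(a)-\lambda)\text{ by }r-\lambda.\tag{3}$$

### 2.1. Basic Theoretical Properties

Put $Z_t=kz+t$ and $P_t^i=(kz+\sum_{u<t}r_u^i)/Z_t$. Thus $P^i_t$ is the average of agent $i$'s estimates with weights $D^i_t(a)$. Let $J_t^i$ be its second largest estimate, counted with multiplicity.

**Proposition 1**

*For each agent, $J_t$ is non-increasing, and for every arm $a$,*
$$est_t(a)\ge J_t-\frac1{D_t(a)},\qquad J_t\le P_t+\frac k{Z_t},\qquad est_t(a)\ge\min_{u\le t}P_u-\frac1z .$$

*Proof.* Only a largest estimate is ever changed, so $J_t$ cannot increase. That estimate is at least $\max(J_t,P_t)$ before the change, and it falls by at most $1/D_{t+1}(a)$. The first and third inequalities follow by induction. Averaging the first with weights $D_t(a)$ gives the second. $\square$

Proposition 1 says that an agent's estimates sink together, at a pace set by its total reward. Teammates receive almost the same total reward, so their estimates pass $\mu^*$ at almost the same time. Just below $\mu^*$, an optimal joint action raises every estimate involved on average, and any other joint action lowers them. This is the idea behind the first theorem.

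**Theorem 2**

*For every $\delta\in(0,1)$ there is $z_0=z_0(N,k,g,\kappa,\delta)$ such that, if $z\ge z_0$, then with probability at least $1-\delta$ the fraction of steps with an optimal joint action tends to one. If the optimal joint action is unique, then with probability at least $1-\delta$ it is played at all but finitely many steps.*

*Proof.* Let $x=z^{-1/4}$, with $z$ so large that $x\le g/24$. Put $\bar P_t=(kz+\sum_{u<t}\mu(\mathbf a_u))/Z_t$. By (2), with probability at least $1-2Ne^{-8k\sqrt z}$,
$$|P^i_t-\bar P_t|\le x\quad\text{for all }i,t.\tag{4}$$
Let $\lambda=\mu^*-g/2$, and let $t_0$ be the first time that $\bar P_t\le\lambda$. In Steps 1–3 we condition on a history up to a finite $t_0$ along which (4) has held. Write $Z=Z_{t_0}$.

*Step 1: the position at $t_0$.* We have $\bar P_u\ge\lambda-1/z$ for $u\le t_0$. By Proposition 1, all estimates at $t_0$ are at least $\lambda-3x$, and
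$$J_t^i\le\lambda+2x\le\mu^*-g/4\quad\text{for all }t\ge t_0.\tag{5}$$
Suppose $n^*$ of the steps so far were optimal. Then $\bar P_{t_0}Z\le kz+n^*+(\mu^*-g)Z$, so $kz+n^*\ge gZ/4$. Hence some optimal joint action $\mathbf a_*$ has $D_{t_0}^i(a_*^i)\ge cZ$ for all $i$, where $c=g/(4k^N)$.

Consider the next $n=\lfloor cgZ/8\rfloor$ steps. Throughout them $Z_t\le2Z$, and $\lambda_t^i:=est^i_t(a_*^i)$ satisfies
$$\lambda^i_t\ge\lambda-3x-g/8\ge\mu^*-3g/4\ge\kappa .$$

*Step 2: a drift bound.* Define
$$X_t^i=\sum_aD^i_t(a)\,\big(est_t^i(a)-\lambda_t^i\big)_+ .$$
Then $X^i_{t_0}\le Z(P^i_{t_0}-\lambda+3x)\le4xZ$.

Let $B=2/c$. If the agent pulls $a_*^i$, then $X^i_t=0$ and $X_{t+1}^i\le B$. Otherwise $X^i$ changes by at most one, by (3).

By Proposition 1, $\lambda^i_t\ge J^i_t-1/(cZ)$, so the arms not being pulled contribute at most $B$ to $X^i_t$. Therefore, when $X_t^i>B+1$, the increment of $X^i$ is exactly $r_t^i-\lambda_t^i$. Its mean is at most $-g/4$ if $\mathbf a_t$ is not optimal.

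For the Euclidean norm, $\|X+h\|\le\|X\|+(\langle X,h\rangle+\|h\|^2/2)/\|X\|$. So when $\mathbf a_t$ is not optimal, the expected increment of $\|X_t\|$ is at most
$$-g/4+2N(B+1)^2/\|X_t\|.$$
Put $R=16N(B+1)^2/g$, and call step $t$ *favorable* if $\mathbf a_t$ is optimal or $\|X_t\|\le R$. The expected increment of $\|X_t\|$ is at most $NB$ at favorable steps and at most $-g/8$ at the others.

*Step 3: commitment.* Choose $b>0$ with $Ne^{-2gb}\le\delta/2$. Let $\sigma\ge t_0$ be the first time that some optimal $\mathbf a$ satisfies
$$D^i(a^i)\big(est^i(a^i)-J^i\big)\ge b\quad\text{for all }i.$$
By (2), (3) and (5), this $\mathbf a$ is then played forever, except with probability $\delta/2$.

Let $m=\lceil(R+b)/\kappa\rceil+k+1$. We claim that from a favorable step, $\sigma$ arrives within $m$ steps with probability at least $\kappa^{Nm}$. Let the target be $\mathbf a_t$ if that is optimal, and $\mathbf a_*$ otherwise. Suppose that for $m$ steps each agent receives one when it pulls its target arm and zero when it does not. By (3), each agent reaches its target arm within $R/\kappa+k$ steps. It then stays there, and the quantity above grows by $1-J^i\ge\kappa$ per step. This proves the claim.

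At most $m$ steps $t$ satisfy $t<\sigma\le t+m$. So the expected number of favorable steps before $\min(\sigma,t_0+n)$ is at most $m\kappa^{-Nm}$. Summing the drift bound gives
$$\frac g8\,E\min(\sigma-t_0,n)\le4NxZ+(NB+1)\,m\kappa^{-Nm}.$$
By Markov's inequality, $\Pr(\sigma>t_0+n)=O(z^{-1/4})$, uniformly over the histories considered. Thus, for large $z$, with probability at least $1-\delta$, (4) holds and either $t_0=\infty$ or one optimal joint action is eventually played forever.

*Step 4: the case $t_0=\infty$.* Here optimal joint actions are played infinitely often. Suppose $\liminf\bar P_t<\mu^*$. Since $P^i_t-\bar P_t\to0$ almost surely, Proposition 1 gives a rational $\zeta>0$ such that eventually $J_t^i\le\mu^*-\zeta$ for all $i$.

At each later optimal step, the conditional probability that the same joint action is played forever is bounded away from zero. To see this, take a long enough run of ones and then apply (2). By Lévy's zero-one law, one optimal joint action is almost surely played forever, which contradicts the supposition. Hence $\bar P_t\to\mu^*$, and the first claim follows.

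Finally, if $t_0=\infty$ and (4) holds, all estimates stay at least $\lambda-3x>\mu^*-g$. When the optimum is unique, an arm outside it that was pulled infinitely often would have $\limsup est\le\mu^*-g$ almost surely. So there is no such arm. $\square$

The agents in Theorem 2 never explore on purpose. Private noise serves to break their symmetry, and something must do so. With equal rewards and a common deterministic tie-breaking rule, all agents would always pull arms with the same label.

## 3. Games with States

We return to the full model of Section 1.

### 3.1. The Method

The Laplace method moves an estimate toward its $n$th observation with step size $1/(z+n)$. We now hold the step size at $\alpha=1/z$ and use the Q-learning target (Watkins & Dayan, 1992). Agent $i$ starts with $Q^i_0\equiv1$, writes $V_t^i(s)=\max_aQ^i_t(s,a)$, and updates
$$Q^i_{t+1}(s_t,a^i_t)=Q^i_t(s_t,a^i_t)+\alpha\big[(1-\gamma)r^i_t+\gamma V^i_t(s_{t+1})-Q^i_t(s_t,a^i_t)\big].\tag{6}$$
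The factor $1-\gamma$ only fixes the scale. Entries stay in $[0,1]$ and move by at most $\alpha$ per step. We call $Q^i(s,\cdot)$ a *row*.

Agents are greedy except for rare random moves. At each step, with probability $\beta/\ell$, an agent receives a *signal* naming a uniformly random arm. It pulls that arm at this visit to $s_t$ and at the next $\ell-1$ visits, unless a newer signal at that state replaces it. With $\ell=1$ and independent signals, this is the textbook "$\epsilon$-greedy" rule with exploration rate $\beta$.

The signal vectors of different steps are identically distributed and independent of the past. Let $\rho$ be the minimum, over joint actions $\mathbf a$, of the probability that all agents are signalled at a given step and their signals form $\mathbf a$.

Fix $\epsilon,\delta\in(0,1)$. Let $\Delta=(1-\gamma)\epsilon/8$, let $\theta\ge Sk/\Delta$ be any integer, and put
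$$W=\frac{64N^2k\theta}{\Delta\delta},\qquad L=\Big\lceil\frac{3W}\Delta\Big\rceil .$$
We choose the parameters, with $z$ an integer, so that
$$\ell\in\{1,L\},\qquad0<\beta\le\Delta^2/W,\qquad z\ge\beta^{-2}(2/\rho)^{L/\ell},\qquad T=\theta z.\tag{7}$$
Put $\eta=8(\sqrt\alpha+\beta)/(1-\gamma)$. These choices give
$$\Delta\le\tfrac18,\quad\alpha\le\tfrac\Delta2,\quad\beta L\le\tfrac12,\quad \frac{N\beta}\Delta\le\frac\delta{12},\quad\eta\le\frac{2\Delta}W,\quad Ne^{-2\Delta^2L}\le\tfrac14.\tag{8}$$
Let $\chi^i_t$ be one if agent $i$ is following a signal at step $t$, and zero otherwise. Sums over $t$ run over $0\le t<T$, so $E\sum_t\chi^i_t\le\beta T$.

### 3.2. Theoretical Properties

**Proposition 3**

*For every agent and every history,*
$$(1-\gamma)\sum_t\big(V^i_t(s_t)-r^i_t\big)\le Skz+\alpha T+\sum_t\chi^i_t .$$

*Proof.* The sum of the agent's entries starts at $Sk$ and stays non-negative. By (6),
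$$\sum_t\big[Q_t(s_t,a_t)-(1-\gamma)r_t-\gamma V_t(s_{t+1})\big]\le Skz.$$
Now use $Q_t(s_t,a_t)\ge V_t(s_t)-\chi_t$ and $V_t(s_{t+1})\le V_{t+1}(s_{t+1})+\alpha$. Shifting the index costs nothing, because $V_T(s_T)\le1=V_0(s_0)$. $\square$

So an agent earns, on average, what it predicts. It remains to show that the predictions do not fall much below $V^*$.

We first compare two agents $i\ne j$. Define
$$d_t=V^i_t(s_t)-V_t^j(s_t),\qquad d'_t=V^i_t(s_{t+1})-V_t^j(s_{t+1}),$$
$$y_t=(1-\gamma)(r_t^i-r_t^j)+\gamma d'_t-d_t.$$
Then $|y_t|\le2$ and $|d'_t-d_{t+1}|\le2\alpha$. When both agents are greedy, their updates differ by $\alpha y_t$.

For $w>0$ let $\phi(x)=\sqrt{x^2+w^2}-w$. This function is convex and non-negative, with $\phi(0)=0$, and it satisfies
$$|x|\le\phi(x)+w,\qquad|\phi'(x)|\le\min(1,|x|/w),\qquad\phi(x+h)\le\phi(x)+\phi'(x)h+\frac{h^2}{2w}.$$

**Proposition 4**

*We have $E\sum_t|d_t|\le\eta T$ and $E\sum_t|d_t'|\le2\eta T$.*

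*Proof.* Take $w=\sqrt\alpha$ and let
$$\Phi_t=\sum_s\min_\pi\sum_a\phi\big(Q^i_t(s,a)-Q_t^j(s,\pi a)\big),$$
where $\pi$ ranges over permutations of the arms. If $p\ge p'$ and $q\ge q'$, convexity gives
$$\phi(p-q)+\phi(p'-q')\le\phi(p-q')+\phi(p'-q).$$
So when both agents are greedy, some minimizing permutation at $s_t$ pairs $a^i_t$ with $a_t^j$. Keeping that permutation shows that $\Phi_{t+1}-\Phi_t\le\phi(d_t+\alpha y_t)-\phi(d_t)$. At any step, $\Phi_{t+1}-\Phi_t\le2\alpha$. In all cases, then,
$$\Phi_{t+1}-\Phi_t\le\alpha\big[\phi'(d_t)y_t+2\sqrt\alpha+4(\chi^i_t+\chi_t^j)\big].$$

The reward term in $y_t$ has conditional mean zero. For the other terms, convexity gives
$$\phi'(d_t)(\gamma d'_t-d_t)\le\gamma\phi(d_t')-\phi(d_t)\le\gamma\phi(d_{t+1})-\phi(d_t)+2\alpha .$$
Sum over $t$, using $\Phi_0=0\le\Phi_T$ and $\phi(d_T)\le1\le\alpha T$. We obtain
$$(1-\gamma)E\sum_t\phi(d_t)\le(5\sqrt\alpha+8\beta)T.$$
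The first bound follows from $|x|\le\phi(x)+\sqrt\alpha$. The second follows from $\sum_t|d'_t|\le\sum_t|d_t|+3\alpha T$. $\square$

Proposition 4 shows that the agents agree on the values of the states they visit, although they share no reward data. We need something finer: when one agent's row is sinking, the other rows must be flat on the scale of $\alpha$.

Let $m^i_t(s)$ be the least entry of the row. Define its *fall* and its *unevenness* by
$$f_t^i=\big(m^i_t(s_t)-m^i_{t+1}(s_t)\big)_+\le\alpha,\qquad\Psi^i_t(s)=\sum_a\big(Q^i_t(s,a)-m_t^i(s)\big).$$

**Proposition 5**

*Let $I_t$ be the indicator of $\Psi^i_t(s_t)>2W\alpha$. Then*
$$E\sum_tf^j_tI_t\le\theta\,(5\eta+8k/W).$$

*Proof.* Any step changes $\Psi$ by at most $k\alpha$. A greedy step cannot raise the least entry, so it changes $\Psi$ by the update in (6) plus $kf_t$. If a greedy step has $f_t>0$, then the largest entry was within $\alpha$ of the least, and so $\Psi_t(s_t)\le k\alpha$.

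Take $w=W\alpha$. Let $\Gamma_t=\sum_s\phi(\Psi^i_t(s)-\Psi_t^j(s))$ and $U=\Psi_t^i(s_t)-\Psi^j_t(s_t)$. Suppose both agents are greedy. Then $U$ changes by $\alpha y_t+kf^i_t-kf^j_t$, which is at most $2k\alpha$ in absolute value. Moreover:

- If $f^i_t>0$, then $U\le k\alpha$, so $\phi'(U)\le k/W$.
- If $f_t^j>0$, then $U\ge-k\alpha$, so $\phi'(U)\ge-k/W$.
- If $f^j_tI_t>0$, then $U\ge W\alpha$, so $\phi'(U)\ge1/2$.

At any other step, $\Gamma$ grows by at most $2k\alpha$. In all cases, then,
$$\Gamma_{t+1}-\Gamma_t\le\alpha\phi'(U)y_t+\frac{4k^2\alpha}W-\frac k2f^j_tI_t+4k\alpha(\chi^i_t+\chi^j_t).$$
The reward term again has conditional mean zero, so $E[\phi'(U)y_t]\le E|d_t|+E|d'_t|$. Since $\Gamma_0=0\le\Gamma_T$, Proposition 4 gives
$$\frac k2\,E\sum_tf^j_tI_t\le\theta\,\big(3\eta+4k^2/W+8k\beta\big).$$
Now use $k\ge2$ and $8\beta\le\eta$. $\square$

Put $v(s)=V^*(s)-\epsilon$, and let $\tau$ be the first time that some entry $Q^i_t(s,a)$ is below $v(s)$. Let $\mathbf a_*(s)$ attain the maximum in (1). Before $\tau$, the target $(1-\gamma)r^i_t+\gamma V^i_t(s_{t+1})$ in (6) is at least
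$$Y^i_t=(1-\gamma)r^i_t+\gamma\, v(s_{t+1}).$$
This variable lies in a fixed interval of length one. When $\mathbf a_t=\mathbf a_*(s_t)$, its conditional mean is at least $v(s_t)+8\Delta$, whatever the outsider does.

Call a step $t<\min(\tau,T)$ *critical* if every agent has
$$V^i_t(s_t)\le v(s_t)+3\Delta\quad\text{and}\quad\Psi^i_t(s_t)\le2W\alpha .$$

**Proposition 6**

*The expected number of critical steps is at most $6(2/\rho)^{L/\ell}L\theta/\Delta$.*

*Proof.* Condition on the history up to the start of a critical step at state $s$, and write $\mathbf a_*=\mathbf a_*(s)$. Number the visits to $s$ as $1,2,\dots$, beginning with this step. Let $n_0=\lfloor\Delta z\rfloor$. Call the step *closing* if none of the visits $L+1,\dots,n_0$ is critical. We show that this has probability at least $p=\frac12(\rho/2)^{L/\ell}$.

We may suppose that the signals for these visits are drawn in advance and revealed one visit at a time. Let $\xi^i_n$ be $Y^i$ at visit $n$ minus its conditional mean given the history and all actions at that step. Put $\xi^i_n=0$ if the visit never occurs. These are martingale differences, even conditionally on all the signals. Consider three events.

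(a) The signals form $\mathbf a_*$ at visits $1,\ell+1,\dots,L-\ell+1$, and there is no other signal at visits $1,\dots,L$.

(b) For every $n>L$, a signal arrives at no more than $\Delta(n-L)/(3\ell)$ of the visits $L+1,\dots,n$.

(c) For every $i$ and every $n\ge L$, we have $\xi^i_1+\dots+\xi^i_n\ge-\Delta n$.

Event (a) has probability at least $(\rho(1-N\beta))^{L/\ell}\ge2p$. Given (a), event (b) fails with probability at most $3N\beta/\Delta\le1/4$. This is the maximal inequality for running averages of independent, identically distributed non-negative variables: they ever exceed $x$ with probability at most their mean divided by $x$. Given (a), event (c) fails with probability at most $Ne^{-2\Delta^2L}\le1/4$, by (2). So all three hold with probability at least $p$.

Assume they hold, and consider visits $n\le n_0$ that occur before $\tau$. During these visits all entries at $s$ are at most $v(s)+4\Delta$. Let $G_n^i$ be agent $i$'s entry for $a^i_*$ minus its largest other entry, after $n$ visits. Then $G^i_0\ge-2W\alpha$.

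If $\mathbf a_*$ is played at visit $n$, the increment of $G^i$ is at least $\alpha(4\Delta+\xi^i_n)$. Otherwise it is at least $-\alpha\ge\alpha(4\Delta+\xi^i_n-3)$. Let $M_n$ count the visits up to $n$ at which $\mathbf a_*$ is not played. Then
$$G^i_n\ge\alpha\big(-2W+4\Delta n+\xi^i_1+\dots+\xi_n^i-3M_n\big).$$

By (a), $M_L=0$. As long as every $G^i$ is positive, only a signal can move the team off $\mathbf a_*$, so (b) gives $M_n\le\Delta n/3$. By (c) and induction on $n\ge L$,
$$G^i_n\ge\alpha(2\Delta n-2W)>2W\alpha .$$
Since $\Psi^i\ge G^i$, the step is closing.

Finally, any $n_0$ consecutive visits to a state contain at most $L$ closing steps, because all of them lie among the $L$ visits that begin with the first one. So there are at most $L(T/n_0+S)\le3L\theta/\Delta$ closing steps in total. The expected number of critical steps is at most $1/p$ times this. $\square$

The bound in Proposition 6 does not depend on $z$. On the other hand, a row needs on the order of $\Delta z$ falls to sink by $\Delta$. By Propositions 4 and 5, nearly all of the descent just above $v(s)$ must take place at critical steps. For large $z$ there are too few of them.

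**Theorem 7**

*Let every agent use the update (6) with parameters satisfying (7). In every game, and against every outsider, the following hold with probability at least $1-\delta$:*

*(i) $Q^i_t(s,a)\ge V^*(s)-\epsilon$ for all $i,s,a$ and all $t\le T$.*

*(ii) $\frac1T\sum_t r^i_t\ge\frac1T\sum_tV^*(s_t)-2\epsilon$ for every agent $i$.*

*Proof.* Let $F$ be the sum of the falls $f^j_t$ over all agents $j$ and all steps $t<\min(\tau,T)$ with $m^j_t(s_t)\le v(s_t)+\Delta$. Each least entry starts at $1>v(s)+\Delta$ and moves by at most $\alpha$ per step. So $\tau\le T$ implies $F\ge\Delta-\alpha\ge\Delta/2$.

Consider a non-zero term $f^j_t$ of $F$. If agent $j$ is greedy, then $V_t^j(s_t)\le v(s_t)+2\Delta$ and $\Psi^j_t(s_t)\le k\alpha$. Hence at least one of the following holds:

1. $\chi^j_t=1$.
2. $|V^i_t(s_t)-V^j_t(s_t)|>\Delta$ for some $i\ne j$.
3. $\Psi^i_t(s_t)>2W\alpha$ for some $i\ne j$.
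4. The step is critical.

Case 1 contributes at most $N\theta\beta$ to $EF$. Case 2 contributes at most $N^2\theta\eta/\Delta$, by Proposition 4 and Markov's inequality. Case 3 contributes at most $N^2\theta(5\eta+8k/W)$, by Proposition 5. By Proposition 6, (7) and (8), case 4 contributes at most
$$6N\alpha(2/\rho)^{L/\ell}L\theta/\Delta\le6N\beta^2L\theta/\Delta\le3N\theta\beta/\Delta .$$
Adding the four contributions,
$$EF\le\frac{N^2\theta}W\big(\Delta^2+2+10\Delta+8k+3\Delta\big)\le\frac{10kN^2\theta}W\le\frac{\Delta\delta}4 .$$
Therefore $\Pr(\tau\le T)\le\delta/2$, and (i) holds when $\tau>T$.

Except with probability $N\beta/\Delta\le\delta/2$, every agent has $\sum_t\chi^i_t\le\Delta T$. Proposition 3 then gives
$$\frac1T\sum_t\big(V^i_t(s_t)-r^i_t\big)\le\frac{3\Delta}{1-\gamma}\le\epsilon.$$
Together with (i), this proves (ii). $\square$

Statement (ii) uses the measure of regret for discounted problems proposed by Liu and Su (2020). With one state and no outsider, it says that every agent's average reward is within $2\epsilon$ of the best joint mean. With several states, it has the following consequence.

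**Corollary 8**

*Suppose there is no outsider. Let $Q^*(s,\mathbf a)$ be the expression maximized in (1), and let $g$ be the least positive value of $V^*(s)-Q^*(s,\mathbf a)$. The expected fraction of the first $T$ steps whose joint action is not optimal is at most $(2\epsilon+\delta+1/T)/g$.*

*Proof.* The expectation of $V^*(s_t)-Q^*(s_t,\mathbf a_t)$ equals that of
$$(1-\gamma)\big(V^*(s_t)-r^i_t\big)+\gamma\big(V^*(s_t)-V^*(s_{t+1})\big).$$
Sum over $t$ and apply Theorem 7(ii). $\square$

Take $\theta=\lceil Sk/\Delta\rceil$, $\beta=\Delta^2/W$, and the least $z$ allowed by (7). Write "poly" for a fixed polynomial in $N$, $k$, $S$, $1/\epsilon$, $1/\delta$ and $1/(1-\gamma)$. Table 1 gives the resulting learning times. In its last row a shared coin decides when signals occur, while each agent still draws its own arm.

*Table 1. Learning times given by Theorem 7.*

| Random moves | $\rho$ | $T$ |
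|---|---|---|
| Textbook ($\ell=1$, independent) | $(\beta/k)^N$ | $\exp(\text{poly})$ |
| Repeated ($\ell=L$, independent) | $(\beta/(Lk))^N$ | $\text{poly}^N$ |
| Repeated, with a shared coin | $\beta/(Lk^N)$ | $k^N\cdot\text{poly}$ |

Repeating exploratory actions is a known heuristic (Dabney, Ostrovski & Barreto, 2021). Here the repetition is over visits to a state. No method can avoid the factor $k^N$, since the game may pay for only one unknown joint action.

### 3.3. A Faster Variant for Shared Rewards

Suppose now that there is no outsider and that all agents receive the same reward. The agents use (6), are always greedy, and break ties uniformly at random. We add one rule. Whenever an update leaves the pulled arm no longer strictly best, the agent applies a private, uniformly random permutation to that row. The proof shows that this changes no entry by more than $\alpha$, so the rule only breaks near-ties.

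**Theorem 9**

*Let $\Delta=(1-\gamma)\epsilon/8$, and take integers $\theta\ge Sk/\Delta$ and $z\ge2k^{N-1}\Delta^{-2}\ln(\theta/\delta)$. Then statement (ii) of Theorem 7 holds for $T=\theta z$ with probability at least $1-\delta$. The least such choices give*
$$T=O\!\left(\frac{Sk^N}{(1-\gamma)^3\epsilon^3}\,\ln\frac{Sk}{(1-\gamma)\epsilon\delta}\right).$$

*Proof.* By induction, the agents' rows at each state are permutations of one another. So they share one function $V_t$, and they permute at the same times.

Also by induction, the second largest entry of a row exceeds the least by at most $\alpha$. Indeed, if the largest entry drops to the second largest value $x$ or below, then the whole row lies in $[x-\alpha,x]$.

Call the visits to $s$ between two successive permutations a *trial*, and call the value of $V(s)$ at its start its *level*. Each trial uses a single joint action, which is uniform given the history before the permutation that starts it. The first trial's joint action is uniform by tie-breaking.

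At the start of a trial all $k$ entries are within $\alpha$ of its level, and the trial alters only one of them. Hence levels are non-increasing, and they fall by at most $\alpha$ over any $k-1$ trials. During a trial, $V(s)$ is at least the level minus $\alpha$.

Let $\tau$ now be the first time that $V_t(s)<v(s)$ for some $s$. Call a trial *low* if its level is at most $v(s)+3\Delta$. The first low trial has level above $v(s)+3\Delta-\alpha$, and the trial in force at the failing state at time $\tau$ has level below $v(s)+\alpha$. So if $\tau\le T$, at least $(k-1)\Delta z$ low trials at one state have ended at steps before $\min(\tau,T)$. We show that each low trial avoids ending so early with conditional probability at least $\Delta k^{-N}$.

With probability $k^{-N}$ the trial uses $\mathbf a_*(s)$. Its successive values of $Y-v(s)-4\Delta$, continued by independent copies, are then the steps of a random walk $H_n$. The steps have mean $4\Delta$ and are at most $3/2$.

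By ladder duality (Feller, 1971, Chapter XII), the probability that $H_n>0$ for all $n\ge1$ is the reciprocal of the expected first time that $H_n>0$. By Wald's identity, this probability is at least $2\Delta$. By (2), the probability that the walk ever drops by $\Delta z-1$ from one of $H_1,\dots,H_T$ is at most $Te^{-16\Delta^2z}\le\Delta$. So with probability at least $\Delta$, the walk stays positive and has no such drop.

Before $\tau$, whenever the pulled entry is at most $v(s)+4\Delta$, its increment is at least $\alpha$ times that of $H$. It therefore stays above the level until it first exceeds $v(s)+4\Delta$. After that it stays above $v(s)+3\Delta$. In both cases the trial continues. We conclude that
$$\Pr(\tau\le T)\le S\exp\big(-(k-1)\Delta^2z\,k^{-N}\big)\le\delta .$$

Permutations change neither $V_t$ nor the sum of the entries. So Proposition 3 holds with $\chi\equiv0$, and (ii) follows as before. $\square$

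### 3.4. Comparison with Other Methods

The analysis of interval estimation rests on each arm having a fixed mean. In a team an arm has no fixed mean, because its payoff depends on what the others pull. Our proofs never ask an estimate to approximate the mean of its arm. By Theorem 7(i), even the worst arms keep estimates of at least $V^*(s)-\epsilon$ throughout the run. Greedy play stops sampling an arm as soon as it falls slightly behind, so no arm is ever written off because of the teammates' mistakes.

The methods of Section 1.1 have some advantages. Those that learn over joint actions can obtain better rates in $\epsilon$, at the price of tables with $Sk^N$ entries rather than $Sk$. Yongacoglu et al. (2019) allow common-interest games whose mean payoffs differ between agents. Theorem 7 needs equal means. In return, it applies to the standard learner, gives a finite-time bound, and tolerates an outsider.

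## 4. Future Work

Our bound for the textbook exploration rule is exponential, and the proof of Theorem 2 does not give a polynomial $z_0$. We do not know whether polynomial bounds hold for these two unmodified methods. Theorem 7 covers a learning period fixed in advance. This period can be made as long as desired by increasing $\theta$, but a single decaying schedule that works for all time would be preferable. Finally, our agents share the same initial value and the same $z$. It would be useful to know how unequal their optimism can be before the guarantee fails.

## References

- Brafman, R. I. & Tennenholtz, M. (2003). Learning to Coordinate Efficiently: A Model-based Approach. *Journal of Artificial Intelligence Research*, 19, 11–23.
- Chasparis, G. C., Arapostathis, A. & Shamma, J. S. (2013). Aspiration Learning in Coordination Games. *SIAM Journal on Control and Optimization*, 51.
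- Claus, C. & Boutilier, C. (1998). The Dynamics of Reinforcement Learning in Cooperative Multiagent Systems. *AAAI*.
- Dabney, W., Ostrovski, G. & Barreto, A. (2021). Temporally-Extended ε-Greedy Exploration. *ICLR*.
- Even-Dar, E. & Mansour, Y. (2001). Convergence of Optimistic and Incremental Q-Learning. *NIPS*.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- Jiang, J. & Lu, Z. (2023). Best Possible Q-Learning. arXiv:2302.01188.
- Lauer, M. & Riedmiller, M. (2000). An Algorithm for Distributed Reinforcement Learning in Cooperative Multi-Agent Systems. *ICML*.
- Liu, S. & Su, H. (2020). Regret Bounds for Discounted MDPs. arXiv preprint.
- Pazgal, A. (1997). Satisficing Leads to Cooperation in Mutual Interests Games. *International Journal of Game Theory*, 26.
- Strehl, A. (n.d.). Exploration and Exploitation Strategies for the k-armed Bandit Problem. Manuscript, Rutgers University.
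- Sutton, R. S. & Barto, A. G. (1998). *Reinforcement Learning: An Introduction*. MIT Press.
- Tan, M. (1993). Multi-Agent Reinforcement Learning: Independent vs. Cooperative Agents. *ICML*.
- Wang, X. & Sandholm, T. (2002). Reinforcement Learning to Play an Optimal Nash Equilibrium in Team Markov Games. *NIPS*.
- Watkins, C. J. C. H. & Dayan, P. (1992). Q-Learning. *Machine Learning*, 8, 279–292.
- Wei, E. & Luke, S. (2016). Lenient Learning in Independent-Learner Stochastic Cooperative Games. *Journal of Machine Learning Research*, 17, 1–42.
- Xu, L., Bi, K. & Chang, W. (2026). Decentralized Multi-Player Q-Learning in Episodic Markov Decision Processes with Information Asymmetry. arXiv:2608.12753.
- Yongacoglu, B., Arslan, G. & Yüksel, S. (2019). Decentralized Learning for Optimality in Stochastic Dynamic Teams and Games with Local Control and Global State Information. arXiv:1903.05812.
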